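# High Dimensional M-Estimation with Missing Outcomes: A Short Proof via Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$-estimation of an $s$-sparse parameter $\theta_0\in\mathbb R^d$ when the response is missing at random. Chakrabortty, Lu, Cai and Li (2019) showed that their $L_1$-regularized debiased and doubly robust (DDR) estimator attains the $L_2$ rate $\sqrt{s(\log d)/n}$ under pointwise conditions on the two nuisance estimators. Their main results are four finite sample bounds, each with its own proof.

We derive all four bounds from one elementary inequality, which we prove in full. The nuisance errors are treated as bounded weights and removed inside the moment generating function, so no random variance has to be controlled. The original constants and probabilities are recovered or improved, and the rate no longer requires conditionally sub-Gaussian noise. The same inequality yields the asymptotic linear expansion of the desparsified estimator.

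## 1. Introduction

Observational studies often record many covariates for every subject but the outcome for only some. Estimating a high dimensional parameter from such data requires both regularization and a correction for selection. Chakrabortty, Lu, Cai and Li (2019), henceforth CLCL, proved that this can be done at the complete data rate with essentially arbitrary nuisance estimators. This paper gives a shorter proof. We describe the problem first and then explain what changes in the argument.

### 1.1. Problem Setup, Data and Basic Assumptions

Let $Y\in\mathbb R$ be an outcome, $X\in\mathbb R^p$ a covariate vector, and $T\in\{0,1\}$ the indicator that $Y$ is recorded. Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z=(T,Y,X)$, of which we see $(T_i,T_iY_i,X_i)$. The nuisance functions are the propensity score $\pi(X)=\mathbb P(T=1\mid X)$ and the outcome regression $m(X)=\mathbb E(Y\mid X)$.

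**Assumption 1.1** (Basic assumptions). (a) $T$ and $Y$ are independent given $X$. (b) $\pi(X)\ge\delta$ for a constant $\delta\in(0,1]$.

### 1.2. The M-Estimation Problem

Let $L(y,x,\theta)$ be convex and differentiable in $\theta\in\mathbb R^d$, $d\ge2$, with $L(Y,X,\theta)$ integrable. As in CLCL, its gradient has the form
$$\nabla L(y,x,\theta)=h(x)\{y-g(x,\theta)\},\qquad h(x)\in\mathbb R^d,\quad g(x,\theta)\in\mathbb R. \tag{1.1}$$
The target $\theta_0$ minimizes $\mathbb E L(Y,X,\theta)$ and has support $S$ of size $s\ge1$. Linear, logistic and Poisson regression are covered, and no model for $Y$ given $X$ is assumed.

### 1.3. Related Literature and Summary of Contributions

The problem joins two lines of work. One is regularized $M$-estimation (Bickel, Ritov and Tsybakov, 2009; Negahban et al., 2012) and its debiased versions (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). The other is doubly robust estimation (Robins, Rotnitzky and Zhao, 1994; Farrell, 2015; Chernozhukov et al., 2018a).

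Several papers treat nearby settings. Chernozhukov et al. (2018b) obtain oracle rates for bounded moment functions, with nuisance functions fitted on an auxiliary sample. Bradic, Ji and Zhang (2021) analyze a Lasso with imputed outcomes, where the imputation error enters the rate additively. Zhang, Giessing and Chen (2023) study a different estimator under a correctly specified linear model. Kramer, Kennedy and Opper (2026) analyze sparse pseudo outcome regression with both nuisance functions fitted on a separate fold. CLCL allow unbounded scores, a misspecified regression model and an in-sample propensity estimate all at once. We know of no proof of their bounds other than the original.

**Main contributions.** Most of the work in CLCL concerns the two terms that are linear in the nuisance errors. For each, they derive a conditional sub-Gaussian tail bound with a random variance proxy. They control the proxy by a second concentration inequality, and then integrate the conditional bound over good and bad events, coordinate by coordinate.

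We remove the nuisance errors *before* passing to a tail bound, using
$$e^{wx}\le wx+2\cosh x-1\qquad(|w|\le1).$$
The linear term has conditional mean zero, and the rest does not involve $w$. What remains is a product of independent factors, so a single Chernoff bound finishes the argument (Lemma A.1). The four main theorems of CLCL become four substitutions into this lemma. Their three intermediate tail theorems are not needed. Nor are the results they import: the Hoeffding and Bernstein inequalities, the sub-Gaussian norm of a binary variable, and the general theorem of Negahban et al. (2012).

The estimator, the decomposition of its gradient and the choice of conditioning variables are due to CLCL. Conditioning on all the $(T_i,X_i)$ also appears in Farrell (2015). That bounded weights cannot substantially inflate a centered sum is the idea of Kahane's contraction principle (Ledoux and Talagrand, 1991, Section 4.2). Lemma A.1 combines a conditional form of that idea with the textbook proof of Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Chapter 2). Our contribution is to show that this one lemma suffices.

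**Organization.** Section 2 defines the estimator and gives a deterministic error bound. Section 3 contains the main results, including the original statements of CLCL. Section 4 treats inference, and Section 5 concludes. All proofs are in Appendices A–E.

## 2. Estimation Strategy: The $L_1$-Regularized DDR Estimator

**Notation.** Put $\ell_n=\sqrt{(\log d)/n}$ and $a\wedge b=\min(a,b)$. For $k=1,2$, let
$$\|V\|_{\psi_k}=\inf\{c>0:\mathbb E\exp(|V|^k/c^k)\le2\}.$$
For a vector, this denotes the largest norm of a coordinate. A subscript $i$ means evaluation at $Z_i$, and $j$ indexes coordinates. The dimensions and the law of $Z$ may vary with $n$, but quantities called constants do not.

### 2.1. The Estimator

Let $n$ be even, and split the indices into two folds of size $n/2$, independently of the data. We regard the split as fixed. Let $\tilde m(X_i)$ be the value at $X_i$ of an estimate of $m$ computed from the fold not containing $i$. Let $\hat\pi$ be an estimate of $\pi$ computed from $\{(T_i,X_i)\}_{i=1}^n$, without splitting. With the convention $1/0=0$, define
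$$\tilde Y_i=\tilde m(X_i)+\frac{T_i}{\hat\pi(X_i)}\{Y_i-\tilde m(X_i)\},\qquad \mathcal L_n(\theta)=\frac1n\sum_{i=1}^nL(\tilde Y_i,X_i,\theta).$$
For $\lambda_n>0$, the DDR estimator $\hat\theta$ is any minimizer of $\mathcal L_n(\theta)+\lambda_n\|\theta\|_1$. This is the pseudo outcome form given in Section 2.4 of CLCL.

### 2.2. Performance Guarantees: A Deterministic Bound

**Assumption 2.1** (Restricted strong convexity). For a constant $\kappa>0$ and every $v$ with $\|v_{S^c}\|_1\le3\|v_S\|_1$,
$$\mathcal L_n(\theta_0+v)-\mathcal L_n(\theta_0)-v'\nabla\mathcal L_n(\theta_0)\ge\kappa\|v\|_2^2.$$

**Lemma 2.1** (Deviation bounds). *Under Assumption 2.1, if $\lambda_n\ge2\|\nabla\mathcal L_n(\theta_0)\|_\infty$, then*
$$\|\hat\theta-\theta_0\|_2\le\frac{3\sqrt s\,\lambda_n}{2\kappa},\qquad\|\hat\theta-\theta_0\|_1\le\frac{6s\lambda_n}{\kappa}. \tag{2.1}$$

This standard lemma reduces the problem to bounding the gradient at $\theta_0$.

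## 3. The Main Results: Probabilistic Bounds and Convergence Rates

### 3.1. The Basic Decomposition

Define
$$\rho=T/\pi(X),\qquad\varepsilon=Y-m(X),\qquad\psi=m(X)-g(X,\theta_0),\qquad\zeta=\psi+\rho\varepsilon.$$
The nuisance estimates enter only through the *weights*
$$\alpha_i=\frac{\pi(X_i)}{\hat\pi(X_i)}-1,\qquad\beta_i=\tilde m(X_i)-m(X_i).$$
Put $A_n=\max_i|\alpha_i|$ and $B_n=\max_i|\beta_i|$. Since $T_i/\hat\pi(X_i)=\rho_i(1+\alpha_i)$,
$$\tilde Y_i-g(X_i,\theta_0)=\zeta_i+\alpha_i\rho_i\varepsilon_i-\beta_i(\rho_i-1)-\alpha_i\beta_i\rho_i. \tag{3.1}$$
Multiplying by $h_i$ and averaging gives
$$\mathbf T_n:=\nabla\mathcal L_n(\theta_0)=\mathbf T_0+\mathbf T_\pi-\mathbf T_m-\mathbf R,$$
where
$$\mathbf T_0=\frac1n\sum_i\zeta_ih_i,\qquad\mathbf T_\pi=\frac1n\sum_i\alpha_i\rho_i\varepsilon_ih_i,$$
$$\mathbf T_m=\frac1n\sum_i\beta_i(\rho_i-1)h_i,\qquad\mathbf R=\frac1n\sum_i\alpha_i\beta_i\rho_ih_i.$$
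These are the four terms of CLCL.

### 3.2. The Assumptions Required

**Assumption 3.1** (Sub-Gaussian tails). (a) $\|\varepsilon\|_{\psi_2}\le\sigma_\varepsilon$, $\|\psi\|_{\psi_2}\le\sigma_\psi$ and $\|h\|_{\psi_2}\le\sigma_h$ for constants $\sigma_\varepsilon,\sigma_\psi,\sigma_h$. (b) The bound on $\varepsilon$ also holds conditionally on $X$.

Part (b) is used only to reproduce one constant of CLCL.

**Assumption 3.2** (Pointwise nuisance errors). There are a constant $C$ and numbers $v_\pi,v_m,q_\pi,q_m\ge0$, depending on $n$, such that for all $i\le n$ and $t\ge0$:

(a) $\mathbb P\{|\hat\pi(X_i)-\pi(X_i)|>tv_\pi\}\le Ce^{-t^2}+q_\pi$;

(b) $\mathbb P\{|\tilde m(X_i)-m(X_i)|>tv_m\}\le Ce^{-t^2}+q_m$.

These are the tail bounds in Assumptions 3.2 and 3.3 of CLCL. If $|\hat\pi(X_i)-\pi(X_i)|\le tv_\pi\le\delta/2$, then $\hat\pi(X_i)\ge\delta/2$ and so $|\alpha_i|\le2tv_\pi/\delta$. A union bound therefore gives
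$$\begin{aligned}\mathbb P(A_n>2tv_\pi/\delta)&\le n(Ce^{-t^2}+q_\pi)\quad\text{if }tv_\pi\le\delta/2,\\ \mathbb P(B_n>tv_m)&\le n(Ce^{-t^2}+q_m).\end{aligned}\tag{3.2}$$
We use Assumption 3.2 only through (3.2).

### 3.3. Controlling the Four Terms

Let $\mu_k=\max_j\mathbb E|h_j|^k$, and put
$$K_\zeta=\sigma_h(\sigma_\psi+\sigma_\varepsilon/\delta),\qquad K_\pi=\sigma_h\sigma_\varepsilon/\delta,\qquad\nu_\pi=\max_j\mathbb E(\rho\varepsilon h_j)^2.$$
Let $\bar\delta\le1/\delta$ be any almost sure bound on the conditional $\psi_2$ norm of $\rho-1$ given $X$. The constant $\bar\delta_\pi$ of CLCL is one such bound. So is $1/\delta$ itself, since $\mathbb E[e^{(T-\pi(X))^2}\mid X]\le1+2\operatorname{Var}(T\mid X)<2$. Finally, set
$$F(\nu,K;u)=2u\sqrt{\nu+K^2(u+u^2)}.$$

**Theorem 3.1** (Control of the gradient). *Under Assumptions 1.1 and 3.1(a), for all $a,b,u\ge0$:*

(i) $\mathbb P\{\|\mathbf T_0\|_\infty>4K_\zeta u+2K_\zeta u^2\}\le2de^{-nu^2}$;

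(ii) $\mathbb P\{A_n\le a,\ \|\mathbf T_\pi\|_\infty>aF(\nu_\pi,K_\pi;u)\}\le2de^{-nu^2}$;

(iii) $\mathbb P\{B_n\le b,\ \|\mathbf T_m\|_\infty>b\bar\delta F(\mu_2,\sigma_h;\sqrt2u)\}\le4de^{-nu^2}$;

(iv) $\mathbb P\{\|\mathbf R\|_\infty>A_nB_n[\mu_1+\sigma_h\delta^{-1}F(1,\sqrt6;u)]\}\le2de^{-nu^2}$.

*Here $\nu_\pi\le2K_\pi^2$, and under Assumption 3.1(b) also $\nu_\pi\le\sigma_\varepsilon^2\mu_2/\delta$. Parts (ii)–(iv) hold with any sub-Gaussian $\mathbb R^d$-valued function of $X$ in place of $h$.*

### 3.4. The Convergence Rate

The total effect of nuisance estimation is measured by
$$\eta_n=(v_\pi+v_m)\sqrt{\log n}\;\ell_n+v_\pi v_m\log n.$$

**Theorem 3.2** (Rate of the DDR estimator). *Let Assumptions 1.1, 2.1, 3.1(a) and 3.2 hold, with $\log d\le n$. Fix $c>1$ and suppose $cv_\pi\sqrt{\log n}\le\delta/2$. There is a constant $M$, depending only on $(c,\delta,\sigma_\varepsilon,\sigma_\psi,\sigma_h)$, such that with probability at least*
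$$1-10d^{1-c^2}-2Cn^{1-c^2}-n(q_\pi+q_m)$$
*we have*
$$\|\mathbf T_0\|_\infty\le M\ell_n,\qquad\|\mathbf T_\pi\|_\infty+\|\mathbf T_m\|_\infty+\|\mathbf R\|_\infty\le M\eta_n. \tag{3.3}$$
*On this event, (2.1) holds for every $\lambda_n\ge2M(\ell_n+\eta_n)$. In particular, if $\eta_n=O(\ell_n)$, such a $\lambda_n$ can be taken of order $\ell_n$, and then*
$$\|\hat\theta-\theta_0\|_2\lesssim\sqrt{\frac{s\log d}{n}},\qquad\|\hat\theta-\theta_0\|_1\lesssim s\sqrt{\frac{\log d}{n}}.$$

**Remark 3.1** (Comparison of conditions). CLCL assume $\ell_n<1$, $(v_\pi+v_m)\sqrt{\log(nd)}\to0$, $nd(q_\pi+q_m)\to0$ and $v_\pi v_m\log n=o(\ell_n)$. These imply $\eta_n=o(\ell_n)$, so (3.3) contains their conclusion that the nuisance terms are of lower order. Theorem 3.2 needs only $\log n$ in place of $\log(nd)$ and $n$ in place of $nd$. It also does without Assumption 3.1(b).

**Remark 3.2** (Double robustness). Theorem 3.1 does not require either nuisance estimate to be consistent. If $A_n=O_{\mathbb P}(a_n)$, $B_n=O_{\mathbb P}(b_n)$ and $\log d\le n$, it gives
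$$\|\mathbf T_n\|_\infty=O_{\mathbb P}\{(1+a_n+b_n)\ell_n+a_nb_n\}.$$
When $\ell_n\to0$, this tends to zero if one of $a_n,b_n$ does and the other stays bounded.

### 3.5. Recovering the Original Bounds

To confirm that nothing is lost, we state Theorems 3.1–3.4 of CLCL with their constants written out.

**Corollary 3.1.** *Let Assumptions 1.1 and 3.1(a) hold, and let $c,c_1,\dots,c_4>1$.*

(a) *For every $u\ge0$, $\ \mathbb P\{\|\mathbf T_0\|_\infty>4K_\zeta u+2K_\zeta u^2\}\le4de^{-nu^2}$.*

(b) *Assume 3.1(b), 3.2(a), $c_2v_\pi\sqrt{\log(nd)}\le\delta/2$ and $c_3\ell_n<1$. Then*
$$\|\mathbf T_\pi\|_\infty\le\frac{4\sqrt2\,cc_1\sigma_\varepsilon}{\delta}\,\ell_nv_\pi\sqrt{\log(nd)}\Big(\frac{\mu_2}{\delta}+\frac{6c_3\sigma_h^2}{\delta^2}\ell_n\Big)^{1/2},$$
*except with probability at most $2d^{1-c^2}+4d^{1-c_3^2}+2C\sum_{k=1}^2(nd)^{1-c_k^2}+4ndq_\pi$.*

(c) *Assume 3.2(b) and $\sqrt2c_2\ell_n<1$. Then*
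$$\|\mathbf T_m\|_\infty\le4cc_1\bar\delta\,\ell_nv_m\sqrt{\log(nd)}\,\big(\mu_2+6\sqrt2c_2\sigma_h^2\ell_n\big)^{1/2},$$
*except with probability at most $4d^{1-c^2}+8d^{1-c_2^2}+4C(nd/2)^{1-c_1^2}+2ndq_m$.*

(d) *Assume 3.2, $c_2v_\pi\sqrt{\log n}\le\delta/2$ and $c_4\ell_n<1$. Then*
$$\|\mathbf R\|_\infty\le\frac{2c_1c_3}{\delta}\,v_\pi v_m(\log n)\Big(\mu_1+\frac{6\sqrt2c_4\sigma_h}{\delta}\ell_n\Big),$$
*except with probability at most $C\sum_{k=1}^3n^{1-c_k^2}+2d^{1-c_4^2}+2nq_\pi+nq_m$.*

## 4. High Dimensional Inference: Desparsification and Asymptotic Linear Expansion

Following CLCL, this section takes $L(y,x,\theta)=\{y-\Psi(x)'\theta\}^2$, so that $h=-2\Psi$. Let $\Sigma=\mathbb E\Psi\Psi'$ be positive definite, and put
$$\Omega=\Sigma^{-1},\qquad\Upsilon=\Omega\Psi,\qquad\hat\Sigma=\frac1n\sum_i\Psi_i\Psi_i'.$$
Given an estimate $\hat\Omega$ of $\Omega$, the desparsified estimator is
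$$\tilde\theta=\hat\theta-\tfrac12\hat\Omega\nabla\mathcal L_n(\hat\theta).$$
With $\hat\Upsilon_i=\hat\Omega\Psi_i$ and $\hat\zeta_i=\tilde Y_i-\Psi_i'\hat\theta$, define $\sigma_j^2=\mathbb E(\Upsilon_j\zeta)^2$ and $\hat\sigma_j^2=n^{-1}\sum_i(\hat\Upsilon_{ij}\hat\zeta_i)^2$. For matrices, $\|\cdot\|_1$ is the largest row $L_1$ norm and $\|\cdot\|_{\max}$ is the largest absolute entry.

**Assumption 4.1** (Conditions for inference).

(a) $\|\hat\Omega-\Omega\|_1=O_{\mathbb P}(r_n)$ and $\|I-\hat\Omega\hat\Sigma\|_{\max}=O_{\mathbb P}(\omega_n)$, where $(r_n+s\omega_n)\sqrt{\log d}\to0$.

(b) $\|\Upsilon\|_{\psi_2}$ is bounded, $\sqrt n\,\eta_n\to0$ and $n(q_\pi+q_m)\to0$.

These follow from the assumptions of CLCL, whose quantity $v_n^*$ is at least $\sqrt n\,\eta_n$.

**Theorem 4.1** (Linear expansion and asymptotic normality). *Let Assumptions 1.1, 2.1, 3.1(a), 3.2 and 4.1 hold, with $\log d\le n$. Let $\lambda_n\asymp\ell_n$ satisfy the lower bound in Theorem 3.2 for some fixed $c>1$. Then*
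$$\Big\|\tilde\theta-\theta_0-\frac1n\sum_i\Upsilon_i\zeta_i\Big\|_\infty=O_{\mathbb P}(r_n\ell_n+\eta_n+s\omega_n\ell_n)=o_{\mathbb P}(n^{-1/2}),$$
*and $\mathbb E\Upsilon\zeta=0$. If $\min_j\sigma_j$ is bounded away from zero, then $\sqrt n(\tilde\theta_j-\theta_{0j})/\sigma_j$ converges in law to $N(0,1)$ for each $j$. If moreover*
$$s(\log d)\log(nd)=o(n), \tag{4.1}$$
*then $\max_j|\hat\sigma_j^2-\sigma_j^2|=o_{\mathbb P}(1)$, and the normal limit also holds with $\hat\sigma_j$ in place of $\sigma_j$.*

**Remark 4.1.** Two conditions here are absent from the printed statement of Theorem 4.1 of CLCL, but their proof relies on both. The lower bound on $\lambda_n$ is needed to apply Lemma 2.1. For variance estimation, the end of their Appendix K assumes $\tau_n\to0$ for a sequence $\tau_n\ge s\ell_n\log(nd)$, which is stronger than (4.1). We do not claim variance consistency without (4.1). It follows from Assumption 4.1 when $\omega_n\gtrsim\ell_n$, as for the nodewise Lasso, because then $s\log d=o(\sqrt n)$.

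## 5. Discussion

The analysis uses two facts about each nuisance estimate: which data it depends on, and how large its errors are at the sample points. The first makes the relevant summands conditionally centered. The second lets us discard the weights. This is why the in-sample propensity score and the cross-fitted outcome regression can be handled by the same argument. Verifying Assumption 3.2 for particular estimators is a separate question, treated in Appendix B of CLCL.

## Appendix A: Technical Tools

We use that $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ are norms, monotone in $|V|$, along with three elementary facts.

- **(O1)** $\|VW\|_{\psi_1}\le\|V\|_{\psi_2}\|W\|_{\psi_2}$. This follows from $|vw|\le(v^2+w^2)/2$ and Cauchy–Schwarz.
- **(O2)** $\mathbb E|V|^k\le k!\,\|V\|_{\psi_1}^k$ and $\mathbb EV^{2k}\le k!\,\|V\|_{\psi_2}^{2k}$, by expanding the exponential. Also $\mathbb P(|V|>t\|V\|_{\psi_2})\le2e^{-t^2}$, by Markov's inequality.
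- **(O3)** $\|V-\mathbb EV\|_{\psi_1}\le2\|V\|_{\psi_1}\le\sqrt6\,\|V\|_{\psi_2}$. The first step uses the triangle and Jensen inequalities. The second uses (O1) with $W=1$ and $4/\log2<6$.

The following is the only concentration inequality we need.

**Lemma A.1** (Bounded weights). *Let $(U_i,\xi_i)$, $i\le N$, be i.i.d. copies of $(U,\xi)$, where $\xi\in\mathbb R^d$ satisfies*
$$\mathbb E(\xi\mid U)=0,\qquad\max_j\mathbb E\xi_j^2\le\nu,\qquad\|\xi\|_{\psi_1}\le K.$$
*Let $D$ be independent of this sample, and let $w_1,\dots,w_N$ be any real measurable functions of $(U_1,\dots,U_N,D)$. Then for all $a,u\ge0$,*
$$\mathbb P\Big\{\max_i|w_i|\le a,\ \Big\|\frac1N\sum_iw_i\xi_i\Big\|_\infty>aF(\nu,K;u)\Big\}\le2de^{-Nu^2}.$$

*Proof.* The claim is trivial unless $a,u,K>0$. Replace $w_i$ by $a^{-1}w_i1\{|w_i|\le a\}$, which is still a function of $(U_1,\dots,U_N,D)$. We may thus assume that $a=1$ and $|w_i|\le1$ everywhere. By a union bound over coordinates and signs, it suffices to bound the upper tail by $e^{-Nu^2}$ for scalar $\xi$.

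Since $e^{-x}\ge1-x$, we have $e^x\le x+2\cosh x-1$. As $\cosh x$ increases with $|x|$, for $z>0$,
$$e^{zw_i\xi_i}\le zw_i\xi_i+2\cosh(z\xi_i)-1.$$
Given $(U_1,\dots,U_N,D)$, the weights are fixed and the $\xi_i$ are independent, each with its conditional law given $U_i$. In particular they are centered. Hence
$$\mathbb Ee^{z\sum_iw_i\xi_i}\le\mathbb E\prod_i\mathbb E\{2\cosh(z\xi_i)-1\mid U_i\}=\{2\mathbb E\cosh(z\xi)-1\}^N, \tag{A.1}$$
where the equality holds because the $U_i$ are independent.

Suppose $zK\le1$. The terms of degree at least four in the series of $2\cosh(z\xi)$ sum to at most
$$(zK)^4\{2\cosh(\xi/K)-2\}\le(zK)^4(e^{|\xi|/K}-1).$$
Therefore $2\mathbb E\cosh(z\xi)-1\le1+z^2\nu+z^4K^4$.

Put $Q=\sqrt{\nu+K^2(u+u^2)}$ and $z=u/Q$. Then $zK\le1$ and $z^2K^2\le u$, so $z^2\nu+z^4K^4\le z^2Q^2=u^2$. Thus (A.1) is at most $e^{Nu^2}$, and Markov's inequality gives
$$\mathbb P\Big(\sum_iw_i\xi_i>2NuQ\Big)\le e^{-2Nu^2}e^{Nu^2}=e^{-Nu^2}.\qquad\square$$

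Taking $U$ constant and $w_i=a=1$ gives a bound for an ordinary centered average. We call this the *unweighted case*.

## Appendix B: Proof of Lemma 2.1

This is the usual basic inequality argument (Bickel, Ritov and Tsybakov, 2009; Negahban et al., 2012). Put $\Delta=\hat\theta-\theta_0$. By convexity, the optimality of $\hat\theta$, and $\|\mathbf T_n\|_\infty\le\lambda_n/2$,
$$\begin{aligned}0\le\mathcal L_n(\hat\theta)-\mathcal L_n(\theta_0)-\Delta'\mathbf T_n&\le\lambda_n(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1)+\tfrac12\lambda_n\|\Delta\|_1\\&=\tfrac12\lambda_n(3\|\Delta_S\|_1-\|\Delta_{S^c}\|_1).\end{aligned}$$
So Assumption 2.1 applies to $\Delta$ and gives $\kappa\|\Delta\|_2^2\le\frac32\lambda_n\sqrt s\,\|\Delta\|_2$. Also $\|\Delta\|_1\le4\|\Delta_S\|_1\le4\sqrt s\,\|\Delta\|_2$. These two inequalities yield (2.1). $\square$

## Appendix C: Proof of Theorem 3.1

By Assumption 1.1, we have $0\le\rho\le1/\delta$, $\mathbb E(\rho\mid X)=1$ and $\mathbb E(\varepsilon\mid T,X)=0$. It follows that
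$$\mathbb E\zeta h=\mathbb E\psi h=\mathbb E\nabla L(Y,X,\theta_0)=0.$$
The last equality is the first order condition at $\theta_0$. Differentiation under the expectation is valid because difference quotients of a convex function are monotone.

Now apply Lemma A.1 with the following choices.

| Part | Sample | $U$ | $\xi$ | $w_i$ | $\nu$ | $K$ |
|---|---|---|---|---|---|---|
| (i) | all | constant | $\zeta h$ | $1$ | $2K_\zeta^2$ | $K_\zeta$ |
| (ii) | all | $(T,X)$ | $\rho\varepsilon h$ | $\alpha_i$ | $\nu_\pi$ | $K_\pi$ |
| (iii) | one fold | $X$ | $(\rho-1)h$ | $\beta_i$ | $\bar\delta^2\mu_2$ | $\bar\delta\sigma_h$ |
| (iv) | all | constant | $(\rho\lvert h_j\rvert-\mathbb E\lvert h_j\rvert)_{j\le d}$ | $1$ | $\sigma_h^2/\delta^2$ | $\sqrt6\,\sigma_h/\delta$ |

In row (iii), $D$ is the other fold. In the other rows $D$ is trivial. In every row, $\mathbb E(\xi\mid U)=0$ by the identities above, and the weights have the required form by Section 2.1. The values of $\nu$ and $K$ follow from (O1)–(O3), with (O2) applied given $X$ in row (iii).

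Row (i) gives part (i), since $\sqrt{2+u+u^2}\le2+u$. Row (ii) is part (ii). For part (iii), use row (iii) on each fold, with $N=n/2$ and $\sqrt2u$ in place of $u$, and note that $\mathbf T_m$ is the mean of the two fold averages. Row (iv) gives part (iv), because
$$\|\mathbf R\|_\infty\le A_nB_n\max_j\frac1n\sum_i\rho_i|h_{ij}|.$$

The bound $\nu_\pi\le2K_\pi^2$ follows from (O2). Under Assumption 3.1(b),
$$\mathbb E(\rho\varepsilon h_j)^2=\mathbb E\{h_j^2\,\mathbb E(\varepsilon^2\mid X)/\pi(X)\}\le\sigma_\varepsilon^2\mu_2/\delta.$$
Finally, only row (i) used the connection between $h$ and the loss. $\square$

## Appendix D: Proofs of Theorem 3.2 and Corollary 3.1

Both results follow by substituting values into Theorem 3.1 and (3.2). In each case we take $a=2tv_\pi/\delta$ and $b=tv_m$.

### D.1. Proof of Theorem 3.2

Take $u=c\ell_n$ and $t=c\sqrt{\log n}$. Since $u\le c$, $\nu_\pi\le2K_\pi^2$ and $\mu_1^2\le\mu_2\le\sigma_h^2$, every value of $F$ in Theorem 3.1 is at most a constant times $\ell_n\le1$. This gives (3.3). The four failure probabilities in Theorem 3.1 and the two in (3.2) sum to the stated amount. Lemma 2.1 gives the rest. $\square$

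### D.2. Proof of Corollary 3.1

Part (a) follows from Theorem 3.1(i). For the other parts, note that $F(\nu,K;u)\le2u(\nu+2K^2u)^{1/2}$ when $u\le1$.

For (b), take $u=(c\wedge c_3)\ell_n$ and $t=(c_1\wedge c_2)\sqrt{\log(nd)}$. Then
$$\|\mathbf T_\pi\|_\infty\le4\sigma_\varepsilon\delta^{-1}tv_\pi u\,(\mu_2/\delta+2\sigma_h^2u/\delta^2)^{1/2},$$
except with probability at most $2de^{-nu^2}+nCe^{-t^2}+nq_\pi$.

For (c), take $u=(c\wedge c_2)\ell_n$ and $t=c_1\sqrt{\log(nd)}$. Then
$$\|\mathbf T_m\|_\infty\le2\sqrt2\,\bar\delta tv_mu\,(\mu_2+2\sqrt2\sigma_h^2u)^{1/2},$$
except with probability at most $4de^{-nu^2}+nCe^{-t^2}+nq_m$.

For (d), take $u=c_4\ell_n$, so that $F(1,\sqrt6;u)\le2\sqrt{13}\,u\le6\sqrt2\,u$. In (3.2), use $t=(c_1\wedge c_2)\sqrt{\log n}$ for $A_n$ and $t=c_3\sqrt{\log n}$ for $B_n$.

In each case, both the bound and the failure probability are at most those claimed. $\square$

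## Appendix E: Proof of Theorem 4.1

Assumption 4.1(b) implies $\eta_n=o(\ell_n)$ and $(v_\pi+v_m)\sqrt{\log n}\to0$. Hence $A_n+B_n=o_{\mathbb P}(1)$ by (3.2). The constant $c$ in (3.3) may be arbitrarily large, and the second bound there remains valid with $\Upsilon$ in place of $h$. Therefore
$$\|\mathbf T_n\|_\infty=O_{\mathbb P}(\ell_n),\qquad\|\Omega(\mathbf T_n-\mathbf T_0)\|_\infty=O_{\mathbb P}(\eta_n). \tag{E.1}$$

**The initial estimator.** Put $\Delta=\hat\theta-\theta_0$, so that $\nabla\mathcal L_n(\hat\theta)=\mathbf T_n+2\hat\Sigma\Delta$. Optimality gives $\|\nabla\mathcal L_n(\hat\theta)\|_\infty\le\lambda_n$, and hence $\|\hat\Sigma\Delta\|_\infty=O_{\mathbb P}(\ell_n)$. We claim that
$$\|\Delta\|_1=O_{\mathbb P}(s\ell_n),\qquad\Delta'\hat\Sigma\Delta=O_{\mathbb P}(s\ell_n^2). \tag{E.2}$$
The second bound follows from the first by Hölder's inequality. For the first, we may pass to subsequences and assume that $d\to\infty$ or that $d$ is constant.

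If $d\to\infty$, the event in Theorem 3.2 has probability tending to one, and the claim follows. If $d$ is constant, then $\Omega=\mathbb E\Upsilon\Upsilon'$ is bounded. The identity $\Delta=\hat\Omega\hat\Sigma\Delta+(I-\hat\Omega\hat\Sigma)\Delta$ then gives $\|\Delta\|_1\le O_{\mathbb P}(\ell_n)+o_{\mathbb P}(1)\|\Delta\|_1$, which again proves the claim.

**The expansion.** By the definition of $\tilde\theta$,
$$\tilde\theta-\theta_0=\frac1n\sum_i\Upsilon_i\zeta_i-\tfrac12\Omega(\mathbf T_n-\mathbf T_0)-\tfrac12(\hat\Omega-\Omega)\mathbf T_n+(I-\hat\Omega\hat\Sigma)\Delta.$$
By (E.1), (E.2) and Hölder's inequality, the last three terms have sup norms $O_{\mathbb P}(\eta_n)$, $O_{\mathbb P}(r_n\ell_n)$ and $O_{\mathbb P}(s\omega_n\ell_n)$. The variables $\Upsilon_j\zeta$ are centered because $\mathbb E\zeta h=0$. Their third absolute moments are bounded by (O1) and (O2). Lyapunov's central limit theorem now gives the normal limit.

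**The variance estimates.** Assume (4.1), which implies $\ell_n=o(n^{-1/4})$. Write $\|f\|_n^2=n^{-1}\sum_if_i^2$. We first show that if $V\in\mathbb R^d$ and $W\in\mathbb R$ are functions of $Z$ with bounded $\psi_2$ norms, then
$$\max_j\big|\,\|V_jW\|_n^2-\mathbb E(V_jW)^2\big|=o_{\mathbb P}(1). \tag{E.3}$$

Scale both norms to be at most one, and replace $W$ by $W1\{W^2\le2\log n\}$. By (O2), this alters the sample with probability at most $2/n$. By Cauchy–Schwarz, it alters the expectations by $O(1/n)$, uniformly in $j$. After the replacement, the centered variables $(V_jW)^2-\mathbb E(V_jW)^2$ have bounded variance and $\psi_1$ norm at most $4\log n$. The unweighted case of Lemma A.1 bounds their averages uniformly by $O_{\mathbb P}(\ell_n+\ell_n^{3/2}\log n)=o_{\mathbb P}(1)$. This proves (E.3).

Now take $W=1+|\varepsilon|+|\zeta|$. By (E.3), both $\max_j\|\Psi_jW\|_n$ and $\max_j\|\Upsilon_jW\|_n$ are $O_{\mathbb P}(1)$. Hence
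$$\max_j\|(\hat\Upsilon_j-\Upsilon_j)W\|_n\le\|\hat\Omega-\Omega\|_1\max_j\|\Psi_jW\|_n=o_{\mathbb P}(1),$$
and $\max_j\|\hat\Upsilon_jW\|_n=O_{\mathbb P}(1)$. A union bound over the entries of $\Psi_i$ and $\Upsilon_i$, using (O2), also gives $\max_{i,j}|\hat\Upsilon_{ij}|=O_{\mathbb P}(\sqrt{\log(nd)})$.

By (3.1), $|\hat\zeta_i-\zeta_i|\le\gamma_nW_i+|\Psi_i'\Delta|$, where $\gamma_n=(A_n+B_n+A_nB_n)/\delta=o_{\mathbb P}(1)$. The triangle inequality then yields
$$\big|\hat\sigma_j-\|\Upsilon_j\zeta\|_n\big|\le\|(\hat\Upsilon_j-\Upsilon_j)W\|_n+\gamma_n\|\hat\Upsilon_jW\|_n+\max_i|\hat\Upsilon_{ij}|\,(\Delta'\hat\Sigma\Delta)^{1/2}.$$
Each term is $o_{\mathbb P}(1)$ uniformly in $j$, the last by (E.2) and (4.1). Applying (E.3) to $(\Upsilon,\zeta)$, and noting that the $\sigma_j$ are bounded, we obtain $\max_j|\hat\sigma_j^2-\sigma_j^2|=o_{\mathbb P}(1)$. Slutsky's theorem completes the proof. $\square$
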